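# Topological constraints on iterative learning: a complete characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative learner forms each conjecture from its previous conjecture and one new positive datum. A class of languages is unlearnable for *topological* reasons if even uncomputable learners fail on it. For learners with full memory, Angluin's telltale condition says exactly when this happens. We give the corresponding characterization for iterative learners. A class is iteratively learnable iff the second player wins an infinite game in which one player names languages and the other answers with finite subsets. The game is determined, so every topological obstruction to iterative learning can be established by nested locking sequences.

We then show that a characterization of lower logical complexity is impossible. Already for uniformly linear-time decidable classes, iterative learnability is complete for $\Game\Sigma^0_2$, the class of $\Sigma^1_1$-inductive sets. In particular, it is harder than every finite iterate of the hyperjump, whereas Angluin's condition is arithmetical. As a consequence, some uniformly linear-time decidable class is iteratively learnable, but not by any learner computable from Kleene's $\mathcal O$.

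*Keywords:* Inductive inference, Iterative learning, Non-computable learning, Telltales, Infinite games

## 1. Introduction

In learning in the limit, a learner reads an endless listing of the elements of a language and keeps revising a conjecture about that language. After reading 6, 12 and 30 it may conjecture the multiples of 6, and on reading 9 it may switch to the multiples of 3. Under Gold's criterion **TxtGEx** [7], it succeeds if, on every such listing (*text*), its conjectures settle on one correct grammar. In the example, the learner needs only its previous conjecture and the new datum. Learners of this kind are called *iterative* [19,20], and the resulting criterion is **TxtItEx**.

Case and Kötzing [5] separate two reasons for which a class of languages can be unlearnable. The reason is *topological* if uncomputable learners fail as well, and *computational* otherwise. For **TxtGEx** the topological reasons are completely understood. A class $\mathcal L$ has a possibly uncomputable learner iff each $L\in\mathcal L$ has a *telltale*, a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$ [1,17]. Necessity follows from a single use of the locking sequences of Blum and Blum [3], an argument related to Baire category [16].

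Iterative learners face further obstructions, because they retain no trace of data that cause no mind change. The standard example consists of $\mathbb N\setminus\{0\}$ and all finite sets containing $0$ [11,13]. Once a learner is locked on the infinite language, a datum can be shown to it without effect, and this datum may later be the only difference between two candidates. The proofs in [5, Section 4.3] include more elaborate arguments, which nest locking sequences and insert data between them afterwards. That paper points to Banach–Mazur games as the pattern behind such proofs and suggests a closer study of the topology of learnable classes.

A good deal is known around this question. Lange and Zeugmann [13] give a sufficient condition for iterative learnability, and normal forms for iterative learners are obtained in [6,8]. Recently, Kleinberg, Mehrotra, Saberi and Velegkas [12] studied a stricter model in which conjectures carry no additional state. To our knowledge, however, no necessary and sufficient condition for iterative learnability from text has been given. Nor has it been known whether locking sequences account for every topological obstruction. We settle both questions for learners that need not be computable.

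Our characterization uses the *locking game* of a class. In each round an Adversary names a language of the class, and he may withhold finitely many of its elements that he could have shown unnoticed before. A Student answers with a finite subset of the remainder, which all his later moves must contain. The Adversary wins if he changes the language forever and finite portions of his moves add up to a language of the class. By Theorem 3.4, a class is iteratively learnable iff the Student has a winning strategy. If she has none, then the Adversary has one, and this single strategy defeats all iterative learners through their locking sequences.

One might hope to replace the game by a condition as simple as Angluin's. Theorem 4.5 rules this out by determining the exact complexity of iterative learnability. For uniformly decidable classes it is many-one equivalent to deciding whether the player with a $\Sigma^0_2$ goal wins an infinite game on the natural numbers. Hardness holds for classes that are uniformly decidable in linear time and computably **TxtGEx**-learnable. For comparison, Beros [2] showed that the index sets of the standard full-memory criteria, for computable learners, lie between $\Sigma^0_3$ and $\Sigma^0_5$. Rossegger, Slaman and Steifer [18] obtained $\Pi^1_1$-completeness for the learnability of Borel equivalence relations. Iterative learnability is neither $\Sigma^1_1$ nor $\Pi^1_1$, even relative to any finite iterate of the hyperjump.

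Finally, Theorem 4.7 measures how uncomputable an iterative learner may have to be. For uniformly decidable classes, the oracle $\emptyset''$ removes every computational obstacle to **TxtGEx**-learning. For iterative learning, not even a complete $\Pi^1_1$ set does.

## 2. Mathematical preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$. Finite sets, tuples and finite sequences are identified with their codes. For a sequence $s$, $s[n]$ is its initial segment $s(0),\dots,s(n-1)$. The length of a finite sequence $t$ is $|t|$, the empty sequence is $\emptyset$, and juxtaposition is concatenation.

We fix an acceptable programming system $\varphi$ and let $W_e=\operatorname{dom}(\varphi_e)$. A *language* is a set of the form $W_e$, so every class of languages is countable. If $\varphi_e$ is total and $\{0,1\}$-valued, then $\mathcal L_e$ is the class enumerated by $A_i=\{x\mid\varphi_e(i,x)=1\}$, $i\in\mathbb N$. Such a class is *uniformly decidable*. It is *uniformly linear-time decidable* if $\varphi_e$ can be chosen computable in linear time on a multitape Turing machine with binary inputs.

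### 2.1. Learning criteria

A *text* is an infinite sequence over $\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol. The set of numbers occurring in a sequence $\sigma$ is $\operatorname{content}(\sigma)$. A text is *for* the set that is its content.

An *iterative learner* is a total function $h$ that provides an initial conjecture $h(\emptyset)\in\mathbb N$ and, for each conjecture $q$ and datum $x\in\mathbb N\cup\{\#\}$, a new conjecture $h(q,x)\in\mathbb N$. We put $h^*(\emptyset)=h(\emptyset)$ and $h^*(\sigma x)=h(h^*(\sigma),x)$. The learner *learns* $\mathcal L$ if, for each $L\in\mathcal L$ and each text $T$ for $L$, the sequence $(h^*(T[n]))_n$ is eventually constant with a value $q$ satisfying $W_q=L$.

As in [5], $\mathfrak R\mathbf{TxtItEx}$ denotes the collection of classes learned by some iterative learner, computable or not. We call these classes *iteratively learnable*. The criterion **TxtGEx** is defined in the same way, except that the $n$th conjecture may depend on all of $T[n]$.

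### 2.2. Infinite games

For $P\subseteq\mathbb N^{\mathbb N}$, let $G(P)$ be the game in which players I and II alternately choose natural numbers, and I wins iff the resulting sequence lies in $P$. We say that a player *wins a game* if that player has a winning strategy.

Let $\Gamma$ be the class of all $A\subseteq\mathbb N$ for which there is a lightface $\Pi^0_2$ set $P\subseteq\mathbb N\times\mathbb N^{\mathbb N}$, with sections $P_e$, such that

$$e\in A\iff \text{II wins } G(P_e).$$

Up to a dummy first move, this is the usual definition of $\Game\Sigma^0_2$. By a theorem of Solovay, it is the class of $\Sigma^1_1$-inductive sets (see [15, Section 7C]). Let $\Delta$ consist of the sets in $\Gamma$ whose complements are also in $\Gamma$. A function is *in* $\Delta$ if its graph is. We use the following known facts.

**Theorem 2.1.** *(See [21] for (1), and [15, Sections 6D and 6E] for (2) and (3).)*

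1. *If $P$ is $G_\delta$, then one of the players wins $G(P)$.*
2. *$\Gamma$ is closed under finite intersections and downward under many-one reducibility. It is not closed under complements.*
3. *If $P$ is lightface $\Pi^0_2$ and II wins $G(P)$, then II has a winning strategy in $\Delta$.*

The next closure property is also standard. We include the short argument.

**Lemma 2.2.** *If $X\in\Delta$, then $\Sigma^1_1(X)\cup\Pi^1_1(X)\subseteq\Delta$.*

**Proof.** Identify $X$ with its characteristic sequence, and let $e\in A$ iff $\exists f\,\forall n\,Q(e,f[n],X[n])$, with $Q$ decidable. Let II play out $f$ together with a binary sequence $g$ that she claims to be $X$. Player I may at any time challenge one claimed bit. The players then switch to the game, given by $X\in\Delta$, that II wins iff this bit is correct. If there is no challenge, II wins iff $Q(e,f[n],g[n])$ holds for all $n$. Her winning condition is $\Sigma^0_2$, and a winning strategy never lies, so this shows $A\in\Gamma$. For the complement of $A$, let I play $f$ instead, and let II win an unchallenged play iff $Q$ fails for some $n$. □

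Thus $\Delta$ is closed under arithmetical reducibility and under the hyperjump. In particular, it contains Kleene's complete $\Pi^1_1$ set $\mathcal O$.

## 3. Topological constraints

In this section we define the locking game, prove two lemmas about it, and then give the characterization. Fix a nonempty class $\mathcal L$ with an enumeration $(A_i)_{i\in\mathbb N}$, repetitions allowed.

A *move* is a pair $(L,C)$ with $L\in\mathcal L$, $C\subseteq L$ and $L\setminus C$ finite. Moves are presented by codes: an index $i$ and a finite set $H$ stand for $(A_i,A_i\setminus H)$. A *history* is a finite or infinite sequence of moves $(L_n,C_n)$ such that, for all $n$,

- **(H1)** $L_n\setminus C_n\subseteq\bigcup_{m<n}C_m$;
- **(H2)** $L_n\ne L_{n-1}$ if $n>0$.

**Definition 3.1.** In round $n$ of the *locking game* of $\mathcal L$, the Adversary extends the history by a move $(L_n,C_n)$, and the Student replies with a finite set $D_n\subseteq C_n$. The Adversary must also obey

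- **(H3)** $D_m\subseteq C_n$ for all $m<n$.

An infinite play *assembles* a set $K$ if there are finite sets $F_n$ with

$$D_n\subseteq F_n\subseteq C_n\ \text{ for all } n,\qquad K=\bigcup_{n}F_n.$$

The Adversary wins a play iff it is infinite and assembles some member of $\mathcal L$.

Intuitively, the learner is locked on $L_n$ using only data from $C_n$, and $D_n$ is the content of the locking sequence. The elements of $L_n\setminus C_n$ may have gone by while the learner was locked earlier. The set $F_n$ is what the final text shows during round $n$.

Consider the example from Section 1. The Adversary opens with $L_0=C_0=\mathbb N\setminus\{0\}$. Given $D_0$, he sets $C=D_0\cup\{0\}$, picks $x\notin C$, and alternates forever between $(C,C)$ and $(C\cup\{x\},C)$. The play assembles $C$, so he wins.

We regard a strategy for the Student as a function $S$ that assigns to each nonempty finite history, with last move $(L,C)$, a finite subset of $C$. A history *respects* $S$ if it satisfies (H3) with the replies given by $S$. Enlarging the replies of a winning strategy keeps it winning, since both (H3) and assembly become harder to achieve.

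The first lemma says that the replies can be made to act as telltales.

**Lemma 3.2.** *If the Student has a winning strategy $S$, then she has a winning strategy $S'$ such that $C_{n+1}\not\subseteq C_n$ for all consecutive moves of every history respecting $S'$. If the enumeration is uniformly decidable, $S'$ can be chosen arithmetical in $S$.*

**Proof.** Let $p$ be a finite history respecting $S$, with last move $\mu=(L,C)$. We claim that there is a finite $E\subseteq C$ such that no move $(K,C')$ extending $p$ to a history satisfies $E\subseteq C'\subseteq C$.

Suppose there is no such $E$. We build an infinite history $p\,\mu_1\,\mu\,\mu_2\,\mu\cdots$ respecting $S$. At each stage, the union $E$ of the replies given so far is a finite subset of $C$. So we can choose $\mu_i=(K_i,C_i')$ such that $p\mu_i$ is a history and $E\subseteq C_i'\subseteq C$. Then $K_i\neq L$, and both $\mu_i$ and the following $\mu$ satisfy (H1)–(H3).

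This play assembles $L$. For the rounds $n$ before the last move of $p$, take $F_n=D_n\cup(C_n\cap(L\setminus C))$. For all other rounds, take $F_n=D_n\cup(C_n\cap[0,n])$. All these sets lie in $L$. Those of the first kind cover $L\setminus C$ by (H1), and those of the second kind cover $C$ because $\mu$ recurs infinitely often. This contradicts that $S$ is winning, and the claim follows.

Let $S'(p)=S(p)\cup E$ for the least such $E$ if $p$ respects $S$, and $S'(p)=S(p)$ otherwise. Every history respecting $S'$ respects $S$, so $S'$ is as required. For a uniformly decidable enumeration, the condition on $E$ is arithmetical. □

The Adversary's goal quantifies over infinite sequences $(F_n)_n$, chosen with hindsight. We now show that he loses nothing by announcing them during the play. This is the method of unfolding from descriptive set theory [10, Section 21]. Miller's dichotomy for Laver and Hechler trees [14] is a closely related result.

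**Lemma 3.3.** *There is a $G_\delta$ set $P$ such that the Adversary wins the locking game if I wins $G(P)$, and the Student wins it if II wins $G(P)$. For $\mathcal L=\mathcal L_e$, the set $P$ is $\Pi^0_2$ uniformly in $e$, and every winning strategy for II computes one for the Student.*

**Proof.** In round $n$, player I plays a move $(L_n,C_n)$ together with a bit $y(n)$. Player II plays a number $k_n$, which stands for $D_n=C_n\cap[0,k_n)$. The play is in $P$ iff the following hold.

- (a) Conditions (H1)–(H3) are satisfied.
- (b) The sequence $y$ has infinitely many ones, say $y=0^i\,1\,0^{d_0}\,1\,0^{d_1}\,1\cdots$.
- (c) With $F_n$ the finite set coded by $d_n$, we have $D_n\subseteq F_n\subseteq C_n$ for all $n$, and $\bigcup_nF_n=A_i$.

Each of these is a countable conjunction of statements that, when true, are verified by a finite part of the play and finitely many membership tests in the enumeration. For (H2), the verification is a number on which the two languages differ. For $A_i\subseteq\bigcup_nF_n$, there is one statement for each $x$, verified by $x\notin A_i$ or by an $n$ with $x\in F_n$. Hence $P$ is $G_\delta$. For $\mathcal L_e$ it is uniformly $\Pi^0_2$, if we make the halting computations of $\varphi_e$ part of each verification.

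Suppose I wins. The Adversary follows the winning strategy, omits the bits, and treats each reply of the Student as a number exceeding all its elements. His moves are legal by (a), and the play assembles $A_i$ by (c).

Suppose II wins, and fix a winning strategy. Given a history $p$ of length $n+1$, let $k$ be the largest answer of this strategy in round $n$, over the $2^{n+1}$ ways of attaching bits to $p$. Put $S(p)=C_n\cap[0,k)$. Assume that an infinite play against $S$ assembles some $A_i$ through sets $F_n$. Attach to its moves the bit sequence coding $i,F_0,F_1,\dots$. The sets that II's strategy answers are contained in the replies of $S$, so (a)–(c) hold. This is a contradiction, and thus $S$ is winning. □

We can now prove the characterization. The first implication systematizes the nested locking arguments of [5, Section 4.3]. The second uses the familiar device of storing information in padded conjectures (see [6,9]).

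**Theorem 3.4.** *For every nonempty class $\mathcal L$ of languages, the following are equivalent.*

1. *$\mathcal L\in\mathfrak R\mathbf{TxtItEx}$.*
2. *The Student wins the locking game of $\mathcal L$.*
3. *The Adversary does not win the locking game of $\mathcal L$.*

*Moreover, if the enumeration is uniformly decidable and $S$ is a winning strategy for the Student, then $\mathcal L$ has an iterative learner arithmetical in $S$.*

**Proof.** The equivalence of (2) and (3) follows from Lemma 3.3 and Theorem 2.1(1).

*(1) ⇒ (2).* Let $h$ learn $\mathcal L$. During the play, the Student chooses finite sequences $\sigma_n$ over $C_n\cup\{\#\}$ and replies $D_n=\operatorname{content}(\sigma_n)$. She ensures that $q_n=h^*(\sigma_0\cdots\sigma_n)$ satisfies

$$W_{q_n}=L_n,\qquad h(q_n,x)=q_n\ \text{ for all } x\in C_n\cup\{\#\}.\tag{3.1}$$

If (3.1) holds up to round $n$, then for all finite sequences $\tau_m$ over $C_m\cup\{\#\}$ we have

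$$h^*(\sigma_0\tau_0\cdots\sigma_n\tau_n)=q_n.\tag{3.2}$$

Put $q_{-1}=h(\emptyset)$, and let $(L_n,C_n)$ be a legal move. For $m<n$, let $\tau_m$ list the finite set $(L_n\setminus C_n)\cap C_m$. Let $\alpha=\sigma_0\tau_0\cdots\sigma_{n-1}\tau_{n-1}$. Then $h^*(\alpha)=q_{n-1}$, and (H1) and (H3) give

$$L_n\setminus C_n\subseteq\operatorname{content}(\alpha)\subseteq L_n.$$

So $\alpha T$ is a text for $L_n$ whenever $T$ is a text for $C_n$. Therefore $h$, *started at $q_{n-1}$*, converges on every text for $C_n$ to an index for $L_n$.

Some finite sequence $\sigma_n$ over $C_n\cup\{\#\}$ leads from $q_{n-1}$ to a conjecture that no datum in $C_n\cup\{\#\}$ changes. Otherwise we could alternate the items of a text for $C_n$ with data that change the conjecture, and $h$ would diverge. Since $\sigma_n$ extends to a text for $C_n$, the conjecture reached is an index for $L_n$. This establishes (3.1).

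Suppose an infinite play against this strategy assembles $K\in\mathcal L$ through sets $F_n$. Let $\tau_n$ list $F_n$, followed by $\#$. Then $\sigma_0\tau_0\sigma_1\tau_1\cdots$ is a text for $K$. By (3.2), $h$ passes through $q_0,q_1,\dots$ on this text, and $q_n\neq q_{n+1}$ by (H2). This contradicts that $h$ learns $K$.

*(2) ⇒ (1).* Let $S$ be a winning strategy with the additional property from Lemma 3.2. A *state* of our learner consists of a finite history $p$, a finite *record* $R\subseteq\mathbb N$, and a mode, *awake* or *asleep*. Initially $p$ and $R$ are empty and the learner is awake. A datum $x$ is processed as follows.

- *Awake.* Add $x$ to $R$ unless $x=\#$. If there is now a move $\mu=(L,C)$ such that $p\mu$ is a history and $S(p\mu)\subseteq R\subseteq C$, append the least such move to $p$ and fall asleep.
- *Asleep*, where $p$ ends in $(L,C)$. If $x\in C\cup\{\#\}$, *discard* $x$, leaving the state unchanged. Otherwise add $x$ to $R$, and wake up if $x\notin L$.

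By padding, we assign distinct indices to the states. A sleeping state receives an index for the language $L$ of its last move, and a waking state receives an index for $\emptyset$. This defines an iterative learner, with value $0$ on conjectures that code no state. In the uniformly decidable case it is arithmetical in $S$.

The record never shrinks. It contains all replies of $S$ along $p$, and it is contained in $C$ whenever a move $(L,C)$ is appended. Hence $p$ always respects $S$. Now fix a text for some $K\in\mathcal L$.

**Claim 1.** *The learner does not stay awake forever.*

Suppose it does, with history $p$, and let $C\subseteq K$ be the union of all values of the record. Each element of $K\setminus C$ was discarded during an earlier sleep. So $K\setminus C$ is finite and covered by the sets $C_m$ of $p$. If $p$ is nonempty, the datum that last woke the learner shows that $K$ is not the last language of $p$. Thus $\mu=(K,C)$ extends $p$ to a history. Since $S(p\mu)$ is a finite subset of $C$, eventually $S(p\mu)\subseteq R\subseteq C$. The learner then falls asleep, a contradiction.

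**Claim 2.** *The learner falls asleep only finitely often.*

Otherwise it builds an infinite history respecting $S$. Let $F_n$ consist of the record at the moment when $(L_n,C_n)$ is appended, together with the numbers discarded during the ensuing sleep. Then $F_n$ is finite, contains the $n$th reply of $S$, and lies in $C_n$. Every number in the text is recorded or discarded, so $\bigcup_nF_n=K$. This contradicts that $S$ is winning.

By the two claims, the learner eventually sleeps forever, with a history $p$ ending in some $(L,C)$. Let $R_0\subseteq K\cap C$ be the record at the start of this last sleep. All later data lie in $L\cup\{\#\}$. Hence each element of $K\setminus C$ was discarded during an earlier sleep or belongs to $L\setminus C$. It follows that $K\setminus C$ is finite and covered by the sets $C_m$ of $p$.

If $K\ne L$, then $(K,K\cap C)$ therefore extends $p$ to a history. This history respects $S$, because all replies along $p$ lie in $R_0$. As $K\cap C\subseteq C$, this contradicts the property from Lemma 3.2. So $K=L$. During the last sleep only elements of the finite set $L\setminus C$ enter the record. Thus the state converges, and its index is an index for $K$. □

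In particular, locking sequences are a complete method for proving that a class is not iteratively learnable. For every such class the Adversary has a winning strategy. Played against the locking sequences of any proposed learner, as in the proof of (1) ⇒ (2), it exposes a failure of that learner.

## 4. The complexity of topological separations

In this section we show that locking games can simulate arbitrary $\Pi^0_2$ games. We first pass to games in which the Student can only demand large numbers, and then code these games into classes of languages. After that we derive the completeness theorem and its consequences for oracles.

### 4.1. Counting games

A *node* is a finite, strictly increasing sequence of natural numbers. A *counter* is a function $c$ from nodes to $\mathbb N$ with $c(t)\le c(t')$ whenever $t'$ extends $t$.

In round $n$ of the *counting game* of $c$, the Student names a number $k_n$. The Adversary then chooses $s(n)>k_n$, larger than his previous choices. He wins iff $(c(s[n]))_n$ is unbounded. This is the game associated with Laver trees [14, Game 1], with a $G_\delta$ goal.

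The Student cannot choose between alternatives in this game, since a larger number is always at least as good for her. To simulate real choices, we make the Adversary answer all choices below a bound at once.

**Lemma 4.1.** *Let $P\subseteq\mathbb N\times\mathbb N^{\mathbb N}$ be $\Pi^0_2$. There are counters $c_e$, computable uniformly in $e$, such that the Adversary wins the counting game of $c_e$ if I wins $G(P_e)$, and the Student wins it if II wins $G(P_e)$.*

**Proof.** Choose uniformly decidable sets $Q_e$ such that $w\in P_e$ iff infinitely many initial segments of $w$ lie in $Q_e$. Let $(f_j)_j$ be an effective list of the finitely supported functions from finite sequences to $\mathbb N$, with each function listed infinitely often.

Let $t$ be a node and $n=\lfloor|t|/2\rfloor$. Call $v\in\mathbb N^n$ *bounded by* $t$ if $v(i)\le t(2i+1)$ for all $i<n$. For such $v$, define the position

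$$w(t,v)=\big(u(0),v(0),\dots,u(n-1),v(n-1)\big),\qquad u(i)=f_{t(2i)}(v[i]).$$

We use the same notions for infinite sequences. Let $c_e(t)$ be the minimum, over the finitely many $v$ bounded by $t$, of the number of initial segments of $w(t,v)$ in $Q_e$. This is a counter, computable uniformly in $e$. For infinite increasing $s$,

$$(c_e(s[n]))_n\text{ is bounded}\iff w(s,v)\notin P_e\text{ for some infinite } v\text{ bounded by } s.\tag{4.1}$$

The direction from right to left is immediate. Conversely, let $b$ be a bound. The finite $v$ whose positions have at most $b$ initial segments in $Q_e$ form an infinite, finitely branching tree. König's lemma gives the required $v$.

Suppose I has a winning strategy. In round $2i$, only finitely many $v\in\mathbb N^i$ are bounded by $s[2i]$. The Adversary chooses a sufficiently large $s(2i)$ such that $f_{s(2i)}$ agrees with the strategy on all of them. In odd rounds he makes any legal choice. Then every $w(s,v)$ is a play according to the strategy, and he wins by (4.1).

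Suppose II has a winning strategy. The Student keeps track of one play of $G(P_e)$. After round $2i$, she takes $u(i)=f_{s(2i)}(v[i])$ as I's move, lets $v(i)$ be the strategy's answer, and names $k_{2i+1}=v(i)$. In even rounds she names $0$. Then $v$ is bounded by $s$ and $w(s,v)\notin P_e$, so she wins by (4.1). □

### 4.2. Coding games into languages

Given a counter $c$, we build a class $\mathcal L(c)$ with one language for each node, together with some target languages. Through a computable injective coding, we use four kinds of data:

$$a(j,b),\quad r(i,j),\quad z(j),\quad m(j)\qquad(i,j\in\mathbb N,\ b\in\{0,1\}).$$

In each case we call $j$ the *parameter* of the datum. *Column* $j$ is the set $\{a(j,0),a(j,1)\}$, and the $m(j)$ are *markers*. Fix a computable function $o$ from $\mathbb N$ to nodes that takes every node as a value infinitely often. For a node $t$, let $t_{\le j}$ be its initial segment consisting of the entries that are at most $j$.

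For each node $t$, the language $B_t$ consists of the following data.

- For each $j$: all of column $j$ if $t_{\le j}\in\{\emptyset,o(j)\}$, and otherwise only $a(j,\,|t_{\le j}|\bmod 2)$.
- All $r(i,j)$ with $i\le|t|$, except for the elements $r(i,t(i))$ with $i<|t|$.
- All $z(j)$ with $j<c(t)$.
- The marker $m(t(0))$, if $t\ne\emptyset$.

The $r$-data of $B_t$ determine $t$. For each $k$, the language $K_k$ consists of all data of the kinds $a$, $r$ and $z$, together with the single marker $m(k)$. We let

$$\mathcal L(c)=\{B_t\mid t\text{ a node}\}\cup\{K_k\mid k\in\mathbb N\}.$$

Columns and markers let the Student tie the Adversary to one branch. Because of the alternating parities, he can nevertheless cover every column along that branch. The $r$-data prevent him from skipping a node, and he can cover the $z$-data only if the counter is unbounded.

A *key for $B_t$ at $j$*, where $o(j)=t$ and $j$ exceeds all entries of $t$, is column $j$ together with the marker of $B_t$, if there is one. A *key for $K_k$ at $j$*, where $o(j)=\emptyset$ and $j>k$, is column $j$ together with $m(k)$. Each language has keys at infinitely many $j$, and contains all its keys.

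**Lemma 4.2.** *If $B_{t'}$ contains a key for $B_t$ at $j$, then $t'_{\le j}=t$. A key for $K_k$ is contained in no other member of $\mathcal L(c)$.*

**Proof.** In the first case, $B_{t'}$ contains column $j$, so $t'_{\le j}\in\{\emptyset,t\}$. If $t\ne\emptyset$, the marker gives $t'(0)=t(0)<j$, so $t'_{\le j}\ne\emptyset$.

In the second case, the only other languages containing $m(k)$ are the $B_{t'}$ with $t'(0)=k<j$. For these, $t'_{\le j}\neq\emptyset=o(j)$, so they do not contain column $j$. □

**Proposition 4.3.** *Whichever player wins the counting game of $c$ also wins the locking game of $\mathcal L(c)$.*

**Proof.** Suppose first that the Adversary wins the counting game. In the locking game he builds an increasing sequence $s$ and plays $L_n=C_n=B_{s[n]}$. After the reply $D_n$, he lets $k_n$ bound all parameters occurring in $D_0\cup\dots\cup D_n$. He obtains $s(n)>k_n$ from his strategy in the counting game.

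Conditions (H1) and (H2) are clear. An element of $B_{s[n]}\setminus B_{s[n+1]}$ is either $r(n,s(n))$ or lies in a column $j\ge s(n)$. Its parameter therefore exceeds $k_n$, and (H3) follows by induction.

Let $F_n$ consist of $D_n$ and all elements of $B_{s[n]}$ with parameter at most $s(n+1)$. These sets are finite and contained in $K_{s(0)}$. We check that they cover $K_{s(0)}$.

- Consider column $j$, and let $i$ be least with $j<s(i)$. If $i=0$, the column lies in $F_0$. Otherwise $a(j,i\bmod2)\in F_i$ and $a(j,(i-1)\bmod2)\in F_{i-1}$.
- The element $r(i,s(i))$ lies in $F_i$.
- Every other $r(i,j)$, the marker $m(s(0))$, and every $z(j)$ lies in $B_{s[n]}$ for all large $n$, and hence in some $F_n$. For $z(j)$ this uses that $c(s[n])$ tends to infinity.

So the play assembles $K_{s(0)}$, and the Adversary wins.

Suppose now that the Student wins the counting game. Then there is a function $\kappa$ on nodes such that $(c(s[n]))_n$ is bounded for every infinite increasing $s$ with $s(n)>\kappa(s[n])$ for all $n$. In the locking game, she answers $(L_n,C_n)$ with a key for $L_n$ at some $j_n$, chosen to lie in $C_n$. If $L_n=B_t$, she also requires $j_n\ge\kappa(t)$.

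Such a key exists. A suitable column is available because $L_n\setminus C_n$ is finite. When a language with a marker is played for the first time, its marker lies in no earlier $C_m$, so it lies in $C_n$ by (H1). It then becomes part of $D_n$. By (H3) it lies in every later $C_{n'}$, and so it is the unique marker of every later $L_{n'}$.

Assume that an infinite play against this strategy assembles some $K\in\mathcal L(c)$. No $K_k$ is ever played, since by Lemma 4.2 the next move could not satisfy both (H2) and (H3). Thus $L_n=B_{t_n}$ for nodes $t_n$. By Lemma 4.2 and (H2), $t_{n+1}$ properly extends $t_n$, and its first new entry exceeds $j_n$. Let $s$ be the union of the $t_n$.

The language $K$ contains all the keys $D_n$. If $K$ were some $B_t$, then $t$ would extend every $t_n$, which is impossible. So $K=K_k$ for some $k$, and $K\subseteq\bigcup_nB_{t_n}$.

For each $i$, the element $r(i,s(i))$ of $K$ belongs to $B_{s[\ell]}$ only for $\ell=i$. Hence every $s[i]$ was played, which means $t_n=s[n]$ for all $n$. Therefore $s(n)>j_n\ge\kappa(s[n])$ for all $n$, and so the values $c(s[n])$ have a bound $b$. Then $z(b)$ lies in $K$ but in no $B_{t_n}$, a contradiction. □

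### 4.3. Completeness

In [5], the classes witnessing topological separations must be uniformly linear-time decidable. A padding argument achieves this.

**Lemma 4.4.** *From a decision procedure for an enumeration $(A_i)_i$, one can compute an injective computable function $\pi$ and a linear-time decision procedure for an enumeration of $\{\pi(A_i)\mid i\in\mathbb N\}$.*

**Proof.** Let $M$ be a machine that writes out, for $N=0,1,2,\dots$, the table of the relation $x\in A_i$ for $i,x\le N$. Let $g(N)\geq1$ be the step at which table $N$ is finished. Then $g$ is strictly increasing. Let $\pi(x)$ be the number with binary representation $1^{g(x)}$.

Write $\ell(u)$ for the binary length of $u$. Let $i(u)$ be the largest $i$ with $g(i)\le\ell(u)$, or $0$ if there is none. Every number occurs as some $i(u)$, so $A'_u=\pi(A_{i(u)})$ enumerates the desired class.

To decide whether $y\in A'_u$, run $M$ for $\max(\ell(u),\ell(y))$ steps, counting the finished tables in unary. This yields $i(u)$, and also the $x$ with $\pi(x)=y$ if one exists. If none exists, reject. Otherwise the last finished table contains the answer, and a linear scan finds it. □

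Let

$$\mathrm{IT}=\{e\mid\varphi_e\text{ is total and }\{0,1\}\text{-valued, and }\mathcal L_e\in\mathfrak R\mathbf{TxtItEx}\}.$$

**Theorem 4.5.** *The set $\mathrm{IT}$ is many-one complete for $\Gamma=\Game\Sigma^0_2$. Moreover, each $A\in\Gamma$ has a reduction $\rho$ to $\mathrm{IT}$ such that every class $\mathcal L_{\rho(e)}$ is uniformly linear-time decidable and has a computable* **TxtGEx***-learner.*

**Proof.** By Lemma 3.3, Theorem 2.1(1) and Theorem 3.4, $\mathrm{IT}$ is the intersection of a set in $\Gamma$ with the arithmetical set of indices of total $\{0,1\}$-valued functions. So $\mathrm{IT}\in\Gamma$.

Let $A\in\Gamma$ be witnessed by $P$, and take the counters $c_e$ from Lemma 4.1. The classes $\mathcal L(c_e)$ are uniformly decidable, effectively in $e$. If $e\in A$, then II wins $G(P_e)$, so the Student wins the locking game of $\mathcal L(c_e)$ by Lemma 4.1 and Proposition 4.3. If $e\notin A$, then I wins $G(P_e)$, so the Adversary wins that locking game. By Theorem 3.4,

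$$e\in A\iff\mathcal L(c_e)\in\mathfrak R\mathbf{TxtItEx}.$$

Let $\rho(e)$ be the linear-time procedure that Lemma 4.4 gives for $\mathcal L(c_e)$. An injective renaming of the data does not change the winner of the locking game, so $\rho$ reduces $A$ to $\mathrm{IT}$.

Finally, every key is a telltale. For $K_k$ this is immediate from Lemma 4.2. Any other language containing a key for $B_t$ is some $K_k$, or some $B_{t'}$ with $t'$ properly extending $t$. It contains elements $r(|t|+1,j)$, so it is not a subset of $B_t$. Thus telltales can be computed from indices, also after the renaming. By Angluin's theorem [1], a uniformly decidable class of nonempty languages with uniformly computable telltales has a computable **TxtGEx**-learner. □

**Corollary 4.6.** *Let $X\in\Delta$, for example a finite iterate of the hyperjump of $\emptyset$. No $\Sigma^1_1(X)$ or $\Pi^1_1(X)$ condition on indices characterizes iterative learnability, even among the uniformly linear-time decidable classes that have computable* **TxtGEx***-learners.*

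**Proof.** By Theorem 4.5 and Lemma 2.2, such a condition would give $\Gamma\subseteq\Delta$. This contradicts Theorem 2.1(2). □

The corollary excludes, for example, every condition of the form "there is an assignment of finite sets, orderings or other countable data that satisfies an arithmetical requirement". Angluin's condition has this form.

### 4.4. Learning with oracles

For a uniformly decidable class, being a telltale of the $i$th language is a $\Pi^0_2$ property of a finite set. So if the class has any **TxtGEx**-learner, then $\emptyset''$ computes telltales for it, and hence a learner. For iterative learning, the oracles in $\Delta$ suffice collectively, but no single one of them does.

**Theorem 4.7.** *The following hold.*

1. *Every uniformly decidable class in $\mathfrak R\mathbf{TxtItEx}$ has an iterative learner in $\Delta$.*
2. *For every $X\in\Delta$, there is a uniformly linear-time decidable class that has a computable* **TxtGEx***-learner and is iteratively learnable, but has no $X$-computable iterative learner. In particular, this holds for $X=\mathcal O$.*

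**Proof.** For (1), let $P$ be the $\Pi^0_2$ set from Lemma 3.3. The Adversary does not win the locking game, so II wins $G(P)$. By Theorem 2.1(3), she has a winning strategy in $\Delta$. By Lemma 3.3 and Theorem 3.4, some learner for the class is arithmetical in this strategy. That learner is in $\Delta$ by Lemma 2.2.

For (2), choose $A\in\Gamma\setminus\Delta$, and let $\rho$ be its reduction from Theorem 4.5. Suppose that $\mathcal L_{\rho(e)}$ has an $X$-computable iterative learner for every $e\in A$. Then $e\in A$ iff some program with oracle $X$ computes a total learner that converges correctly on every text for every language of $\mathcal L_{\rho(e)}$. The only function quantifier in this statement is the universal one over texts, so $A\in\Pi^1_1(X)$. Lemma 2.2 gives $A\in\Delta$, a contradiction. Hence $\mathcal L_{\rho(e)}$ is as required for some $e\in A$. □

## 5. Conclusion

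The locking game does for iterative learning what telltales do for learning with full memory: it describes the learnable classes without reference to learners or texts. It shows that nested locking sequences account for every topological obstruction. The completeness theorem shows that the infinite game cannot be traded for a logically simpler condition. Restricting a learner's memory to its last conjecture raises the complexity of learnability from arithmetical to complete $\Sigma^1_1$-inductive.

Our characterization concerns learners that need not be computable. It remains to find an effective version of the game that captures the computable iterative learners, in the way that enumerable telltales capture computable **TxtGEx**-learning of uniformly decidable classes. It would also be interesting to find the corresponding games, and their complexity, for the counter and feedback learners studied in [5].
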